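# Tight Conditional Lower Bounds for the Separation of Subset Row Inequalities

Claude

*Autonomous unpublished manuscript*

A subset row inequality is obtained by adding $n$ of the $m$ rows of a Set Packing Problem, dividing by $k$ and rounding down. Jepsen, Petersen, Spoorendonk and Pisinger proved that a threshold version of the separation problem is $\mathcal{NP}$-complete when $n$ is part of the input. We treat fixed $n>k\ge2$ with $k\nmid n$, where enumeration examines $O(m^n)$ sets. Under the Strong Exponential Time Hypothesis (SETH), no $O(m^{n-\varepsilon})$ separation algorithm exists, even for polylogarithmically many columns and a small constant violation depending on $\varepsilon$. The exception is odd $k$ with $n\equiv k-1 \pmod{2k}$. There we obtain the exponent $n-1$ under SETH, and the exponent $n$ for exact separation under the Max-3-SAT hypothesis. If $n\equiv-1\pmod k$, the SETH bound also holds for algorithms that may return any valid inequality derived from a bounded number of rows. If in addition $n>2k$, it holds for algorithms that may return any Chvátal-Gomory cut. For fixed $k$ and unrestricted $n$ we show that SETH excludes time $2^{(1-\varepsilon)m}$. Finally, a randomized algorithm beats enumeration whenever the violation is at least a fixed constant.

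## 1. Introduction

The separation problem for subset row inequalities (SR-inequalities) is the following. We are given a fractional solution of a Set Packing or Set Partition Problem with $m$ rows, and two integers $n$ and $k$. We seek $n$ rows whose sum, divided by $k$ and rounded down, cuts off the solution. In vehicle routing the rows are customers and the columns are routes, and the problem is solved repeatedly inside a Branch-and-Cut-and-Price algorithm.

Jepsen et al. (2006, 2008) introduced the SR-inequalities and proved an associated decision problem $\mathcal{NP}$-complete (Proposition 2 of the 2006 report). That problem asks whether the left-hand side can reach a given threshold. The reduction has $k=3$ and unbounded $n$, and its weights need not form a feasible LP solution. In their computations they enumerated all inequalities with $(n,k)=(3,2)$. Pecin et al. (2017) later used other multipliers on up to five rows. Enumeration of triples, combined with a minimum violation, is still in use; see, e.g., Yamin et al. (2026).

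SR-inequalities are Chvátal-Gomory cuts. Caprara and Fischetti (1996) showed that separating $\{0,\frac12\}$-cuts is $\mathcal{NP}$-hard, and Eisenbrand (1999) did the same for general Chvátal-Gomory cuts. Letchford et al. (2011) and Brugger and Schulz (2021) extended the first result to binary problems. On the positive side, Caprara et al. (2000) separate maximally violated mod-$k$ cuts in polynomial time, and Eisenbrand et al. (2026) approximate the Chvátal-Gomory closure of packing problems by linear programs of polynomial size.

These hardness results do not apply to a fixed number of rows, where separation is polynomial. To our knowledge, no lower bound on the degree of that polynomial has been given. We prove the bounds in Table 1.

**Table 1** Running times excluded for every $\varepsilon>0$.

| Parameters | The algorithm may return | Excluded time | Hypothesis |
|---|---|---|---|
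| fixed $(n,k)$ | an SR-inequality with these parameters | $m^{d-\varepsilon}$ | SETH |
| fixed, $n\equiv-1 \pmod k$ | any inequality valid for a bounded number of rows | $m^{d-\varepsilon}$ | SETH |
| fixed, $n\equiv-1 \pmod k$, $n>2k$ | any Chvátal-Gomory cut | $m^{d-\varepsilon}$ | SETH |
| fixed $(n,k)$ | an SR-inequality with these parameters | $m^{n-\varepsilon}$ | Max-3-SAT |
| fixed $k$, any $n$ | an SR-inequality with this $k$ | $2^{(1-\varepsilon)m}$ | SETH |

*Fixed pairs satisfy $n>k\ge2$ and $k\nmid n$. Here $d=n$, except that $d=n-1$ when $k$ is odd and $n\equiv k-1\pmod{2k}$. The first three bounds hold even if the algorithm need only succeed when an SR-inequality with parameters $(n,k)$ is violated by a small constant.*

In particular, under SETH the exponents of enumeration for $(3,2)$, $(5,2)$ and $(5,3)$ are optimal. The second and third lines matter because a larger class of cuts can be easier to separate than a smaller one.

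Our starting point is the splitting technique of Williams (2005), in the gap form developed by Abboud et al. (2017), Rubinstein (2018) and Karthik et al. (2019). What is new is the construction of feasible LP solutions from the resulting gap problem, and the analysis of the other cuts that these solutions might violate.

Section 2 fixes notation and identifies the exceptional pairs $(n,k)$. Section 3 proves the main result, which concerns a fixed number of rows. Section 4 treats an unrestricted number of rows, and Section 5 gives the randomized algorithm. Section 6 contains concluding remarks.

## 2. Subset Row Inequalities

Let $A$ be a binary matrix with rows $R$ and columns $P$, and let $m=|R|$. We identify a column with the set of rows in which it has a one. Repeated columns are allowed. Empty columns may arise in our constructions and can be deleted at the end. Let
$$Q=\{\lambda\in[0,1]^P: A\lambda\le 1\}.$$
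The *load* of row $i$ is $\sum_{p\ni i}\lambda_p$, and the *mass* of $\lambda$ is $\sum_p\lambda_p$. A *packing* is a binary point of $Q$.

For $U\subseteq R$, let $H_U$ be the convex hull of the binary vectors that satisfy the rows in $U$. Thus $\lambda\in H_U$ means that $\lambda$ satisfies every valid inequality, of any rank, for the integer program with rows $U$. The set $H_U$ contains the unit vectors and is closed under decreasing coordinates towards zero.

**Definition 1.** For $S\subseteq R$ with $|S|=n$, the *$(n,k)$-inequality* of $S$ is
$$F_S(\lambda):=\sum_{p\in P}\left\lfloor\frac{|S\cap p|}{k}\right\rfloor\lambda_p\le q:=\left\lfloor\frac nk\right\rfloor. \tag{1}$$
Its *violation* is $F_S(\lambda)-q$. For $u\in\mathbb R^R_{\ge0}$, write $u(p)=\sum_{i\in p}u_i$. The *Chvátal-Gomory cut* of $u$ is
$$\sum_{p\in P}\lfloor u(p)\rfloor\lambda_p\le\lfloor u(R)\rfloor. \tag{2}$$

For $\lambda\in Q$ we have $F_S(\lambda)\le n/k$. Hence the violation is less than one, and it is never positive if $k\mid n$. Adding a singleton slack column for each row gives a Set Partition Problem and does not affect (1) for $k\ge2$, so we work with packing throughout.

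**Definition 2.** A pair $(n,k)$ is *admissible* if $n>k\ge2$ and $k\nmid n$. An admissible pair is *maximal* if $n\equiv-1\pmod k$, and *exceptional* if $k$ is odd and $n\equiv k-1\pmod{2k}$. Put $d=n-1$ for exceptional pairs and $d=n$ otherwise.

The smallest exceptional pair is $(8,3)$. If a pair is not maximal, a row can be added to $S$ without raising the right-hand side of (1). We will often use
$$\left\lfloor \frac tk\right\rfloor+\left\lfloor \frac{n-t}k\right\rfloor\le\left\lfloor \frac nk\right\rfloor,\quad\text{with equality for all integers $t$ if } n\equiv-1\!\!\pmod k. \tag{3}$$

The exceptional pairs come from the following sum.

**Proposition 1.** *Let $n\ge k\ge2$ and $a_n=\sum_t(-1)^t\binom nt\lfloor t/k\rfloor$. Then $a_n=0$ if and only if $k$ is odd and $n\equiv k-1\pmod{2k}$. In particular, $a_n\ne0$ for odd $n$.*

*Proof.* Pascal's rule gives
$$a_n=-\sum_{t\equiv-1\ (\mathrm{mod}\ k)}(-1)^t\binom{n-1}t .$$
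If $k$ is even, all terms have the same sign, and the term $t=k-1$ is nonzero.

For odd $k$ we use the classical reflection principle. Let $W_N(z)$ count the walks from $0$ to $z$ with $N$ steps $\pm1$, and put $\Psi_N(z)=\sum_{l\in\mathbb Z}(-1)^lW_N(z+2lk)$. Then $a_n=-\Psi_{n-1}(2k-1-n)$.

The function $\Psi_N$ is even and satisfies $\Psi_N(z+2k)=-\Psi_N(z)$, so $\Psi_N(\pm k)=0$. Also $\Psi_{N+1}(z)=\Psi_N(z-1)+\Psi_N(z+1)$. By induction, for $|z|<k$ the value $\Psi_N(z)$ counts the walks from $0$ to $z$ that stay strictly between $-k$ and $k$. Such a walk exists if $N\ge k-1$ and $z\equiv N\pmod 2$. Hence $a_n=0$ exactly when $2k-1-n\equiv k\pmod{2k}$. □

## 3. Separation with a Fixed Number of Rows

SETH (Impagliazzo and Paturi 2001) states that for every $\varepsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. We use the version for bounded-error randomized algorithms. Our reductions are deterministic, so the deterministic version gives the same bounds for deterministic algorithms.

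**Proposition 2 (Main result).** *Assume SETH. Fix an admissible pair $(n,k)$, an integer $s\ge n$ and $\varepsilon>0$. There are constants $\delta>0$ and $C$ with the following property. Consider inputs with $|P|\le(\log m)^C$ and $\lambda\in Q$ with rational entries of $O(\log m)$ bits. No algorithm with running time $O(m^{d-\varepsilon})$ distinguishes the case that some $(n,k)$-inequality has violation at least $\delta$ from the case that*

*(a) no $(n,k)$-inequality is violated.*

*If $(n,k)$ is maximal, this remains true, even when $\lambda$ is a vertex of $Q$, with (a) replaced by*

*(b) $\lambda\in H_U$ for every set $U$ of at most $s$ rows.*

*If $(n,k)$ is maximal and $n>2k$, the first statement remains true with (a) replaced by*

*(c) $\lambda$ satisfies every Chvátal-Gomory cut (2).*

Enumeration takes time $O(m^n|P|)$, so the exponent is tight whenever $d=n$. The proof occupies Sections 3.1–3.5.

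### 3.1. Boxes

**Definition 3.** Let $R$ be partitioned into nonempty *groups* $G_1,\dots,G_n$. A *selection* is a set with one row from each group. A *box* $B$ consists of sets $B_j\subseteq G_j$ and an index set $J\subseteq\{1,\dots,n\}$ with $|J|=d$, such that $B_j=G_j$ for $j\notin J$. The sets $B_j$ and $G_j\setminus B_j$ are the two *cells* of group $j$. A selection $S$ *lies in* $B$, written $S\in B$, if $S\subseteq\bigcup_jB_j$. Given a list of boxes, $\varphi(S)$ is the fraction of them in which $S$ lies.

We use the following protocol of Karthik et al. (2019, Theorem 6.1 of the arXiv version). For all fixed integers $d\ge2$ and $\alpha\ge1$ there is a constant $\ell$ such that:

- Each of $d$ players holds a vector in $\{0,1\}^h$. A referee receives at most $h/\alpha$ bits of advice.
- After $O(\log h)$ public random bits are drawn, each player sends $\ell$ bits to the referee, who accepts or rejects. All computations take time polynomial in $h$.
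- If no coordinate is one in all $d$ vectors, some advice makes the referee always accept. Otherwise, every advice gives acceptance probability at most $\frac12$.

The next proposition restates their reduction in terms of boxes.

**Proposition 3.** *Assume SETH, and fix an admissible pair and $\varepsilon,\eta\in(0,1)$. There are a rational $\beta\in(0,1]$ and a constant $C$ such that no $O(m^{d-\varepsilon})$ algorithm distinguishes $\max_S\varphi(S)\ge\beta$ from $\max_S\varphi(S)\le\eta\beta$. This holds for lists of at most $(\log m)^C$ boxes, all with $J=\{1,\dots,d\}$.*

*Proof.* By SETH and the sparsification lemma (Impagliazzo et al. 2001), there is a $c_0$ such that satisfiability with $N$ variables and $c_0N$ clauses cannot be decided in time $O(N2^{(1-\varepsilon/(2d))N})$.

Split the variables into $d$ blocks of nearly equal size, and let $G_j$ be the set of assignments to block $j$. If $d<n$, let $G_n$ be one extra row. Then $m=\Theta(2^{N/d})$. A row of $G_j$, $j\le d$, gives player $j$ the incidence vector of the clauses that this partial assignment does not satisfy. A selection satisfies the formula exactly when its $d$ vectors have no common one.

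Take $\alpha\ge2c_0d/\varepsilon$ and repeat the protocol $t=\lceil\log_2(1/\eta)\rceil$ times with the same advice. For each advice string form a list with one box for every random string and every tuple of $d$ messages of length $t\ell$. If the referee accepts, $B_j$ consists of the rows of $G_j$ that send the $j$th message. If the referee rejects, put $B_j=\emptyset$ for $j\le d$.

With $\beta=2^{-dt\ell}$, the value $\varphi(S)$ equals $\beta$ times the acceptance probability of $S$. A satisfiable formula therefore has a list with $\max\varphi\ge\beta$. For an unsatisfiable formula, every list has $\max\varphi\le\eta\beta$.

There are $O(2^{\varepsilon N/(2d)})$ lists. Each has $N^{O(1)}$ boxes and is built in time $mN^{O(1)}$. Running the supposed algorithm on each list, with $O(N)$ repetitions to reduce the error, contradicts the choice of $c_0$. □

### 3.2. From boxes to LP solutions

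For $x$ uniform in $\{0,1\}^n$, let $|x|$ be its number of ones and put
$$v=2\,\mathbb E\lfloor |x|/k\rfloor,\qquad (-1)^e c=2\,\mathbb E\big[(-1)^{x_1+\dots+x_d}\lfloor |x|/k\rfloor\big],$$
where $c\ge0$ and $e\in\{0,1\}$. Then $c\le v\le q$ by (3).

Moreover $c>0$. If $d=n$, then $c=2^{1-n}|a_n|$. If $d=n-1$, adding the expectations with $n-1$ and with $n$ variables in the exponent gives $2^{1-n}a_{n-1}$. The latter expectation is $2^{-n}a_n=0$, and $n-1$ is odd. In both cases Proposition 1 applies.

**Definition 4.** The *parity point* $\pi^B$ of a box has one column
$$\bigcup_{j:\,x_j=1}B_j\ \cup\bigcup_{j:\,x'_j=1}(G_j\setminus B_j)$$
for each $(x,x')\in\{0,1\}^{2n}$ with $\sum_{j\in J}x_j\equiv e\pmod 2$. All these columns have the same value, and the mass is $2$.

Below, $[\,\cdot\,]$ is one if the enclosed statement holds and zero otherwise.

**Proposition 4.** *Every row has load one in $\pi^B$. Every selection satisfies $F_S(\pi^B)=v+c\,[S\in B]$. If $U\cap B_j=\emptyset$ for some $j\in J$, then $\pi^B\in H_U$.*

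*Proof.* Each bit is one for half of the columns, which gives the loads.

Relative to the uniform distribution on $\{0,1\}^{2n}$, a random column has density $1+(-1)^{e+\sum_{j\in J}x_j}$. The number $|S\cap p|$ is a sum of $n$ bits, namely $x_j$ or $x'_j$ for each $j$. The constant term of the density contributes $v$. The other term contributes $c$ if every $x_j$ with $j\in J$ occurs in this sum, that is, if $S\in B$. Otherwise it contributes zero.

Suppose $U\cap B_j=\emptyset$ with $j\in J$. Pair the columns by flipping all bits except $x_j$, and then choosing $x_j$ to restore the parity. The two columns of a pair split $U$ into complementary parts. The point $\pi^B$ is the average of the incidence vectors of these pairs, so it lies in $H_U$. □

**Example 1.** For $(n,k)=(3,2)$ we have $v=1$, $c=\frac12$ and $e=0$. On a selection in the box, $\pi^B$ gives weight $\frac12$ to each of the three pairs of rows, so the violation is $\frac12$. For every other selection, (1) holds with equality.

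In each part of Proposition 2 we construct a rational $\theta\in(0,1)$, depending only on $(n,k)$, and for each box a point $y^B\in Q$ such that
$$F_S(y^B)=q+\theta c\,[S\in B]\qquad\text{for every selection }S. \tag{4}$$
Each $y^B$ uses a constant number of columns of its own. Let $\bar y$ be the average of the $y^B$ over the list, and put
$$\lambda=\frac{\bar y}{1+\gamma},\qquad\gamma=\frac{\theta c\beta}{2q}\le1. \tag{5}$$
If $\varphi(S)\ge\beta$, the violation of $S$ is at least
$$\frac{q+\theta c\beta}{1+\gamma}-q\ge\frac{\theta c\beta}4 .$$
We take $\delta=\theta c\beta/8$. The instance has the required size and is built in time $m(\log m)^{O(1)}$.

It remains to show that $\max\varphi\le\eta\beta$ implies (a), (b) or (c), respectively. Since $\beta$ depends on $\eta$, we must choose $\eta$ from $n$, $k$ and $s$ alone.

### 3.3. Subset row inequalities

For $I\subseteq\{1,\dots,n\}$ write $G_I=\bigcup_{j\in I}G_j$. Let $\kappa$ give the value $1/\binom nk$ to each column $G_I$ with $|I|=k$. Put
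$$y^B=\theta\pi^B+(q-\theta v)\kappa,\qquad\theta=2^{-n}/n. \tag{6}$$

*Proof of Proposition 2(a).* Loads in (6) are at most $\theta+qk/n\le1$. Every selection has $F_S(\kappa)=1$, so (4) holds.

Let $S$ be a set of $n$ rows that is not a selection. We claim that $k\nmid|S\cap G_I|$ for some $I$ with $|I|=k$. Otherwise, exchanging one index of $I$ shows that all the numbers $|S\cap G_j|$ are congruent modulo $k$. One of them is zero, so $k\mid n$, a contradiction.

The average of $|S\cap G_I|/k$ is one, so $F_S(\kappa)<1$. As $F_S(\kappa)$ is a multiple of $1/\binom nk$, it is at most $1-2^{-n}$. Hence
$$F_S(y^B)\le\theta n+q(1-2^{-n})\le q. \tag{7}$$
Thus only selections can be violated. Take $\eta=\frac12$. If $\max\varphi\le\eta\beta$, every selection has $F_S(\bar y)\le q+\theta c\beta/2=(1+\gamma)q$, which proves (a). □

### 3.4. Inequalities on a bounded number of rows

*Proof of Proposition 2(b).* We use (6) again. For a maximal pair, (3) gives $v=q$, so
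$$y^B=\theta\pi^B+(1-\theta)\,q\kappa .$$
The point $q\kappa$ is the average of the packings formed by $q$ disjoint columns $G_I$. Thus $q\kappa\in H_U$ for every $U$.

Let $|U|\le s$. By Proposition 4, $y^B\in H_U$ unless $U$ meets all of $B_1,\dots,B_d$. In that case $B$ contains a selection consisting of $d$ rows of $U$ and, if $d<n$, a fixed row of $G_n$. There are at most $s^d$ such selections. If $\max\varphi\le\eta\beta$, this case therefore occurs for a fraction at most $s^d\eta\beta$ of the boxes. With $\eta=\theta c/(2qs^d)$, this fraction is at most $\gamma$.

For these boxes we still have $y^B\in2H_U$, since $\pi^B$ has mass $2$. Hence $\bar y\in(1+\gamma)H_U$, and $\lambda\in H_U$.

*Making $\lambda$ a vertex.* Round all entries down to multiples of $2^{-h}$, where $h=O(\log\log m)$ satisfies $q|P|2^{-h}\le\delta$. Delete the columns of value zero. This preserves (b), and a violation of at least $2\delta$ remains at least $\delta$.

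Fix an odd $L>s$. For each column $p$, let $w_0=\lambda_p\in(0,1)$ and $w_{t+1}=|2w_t-1|$. Each step halves the denominator, so the sequence first reaches $w_T=0$ at some $T\le h$.

For each $t<T$, create a cycle of $L$ new rows and $L$ new columns, each column consisting of two consecutive rows. Call one row the root. Going around from the root, give the columns the values $(1-w_{t+1})/2$ and $(1+w_{t+1})/2$ alternately. The root has load $1-w_{t+1}$, and the other rows have load one. Some column $e_t$ of this cycle has value $w_t$.

For $t<T-1$, add the root of cycle $t$ to the column $e_{t+1}$. Finally, replace $p$ and $e_0$ by their union, with value $w_0$, and call this column *merged*.

All new rows now have load one. The incidence matrix of an odd cycle is nonsingular, so these equations determine the values on cycle $T-1$, then on cycle $T-2$, and so on. Hence the new point is a vertex. Only polylogarithmically many rows and columns were added, and the violations of sets of old rows are unchanged.

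To check that (b) is preserved, let $|U|\le s$. Since $U$ misses a row of every cycle, the incidence graph between the new rows in $U$ and all columns is a forest. Each tree contains at most one merged column. We draw a random binary vector with mean $\lambda$ as follows.

1. Draw the merged columns so that the old rows in $U$ are satisfied. This is possible by (b) for the old instance.
2. Root each tree at its merged column. If it has none, root it at any column $e$, and set $e$ to one with probability $\lambda_e$.
3. Process the rows from the root downwards. If the parent column $e$ of a row is one, set its child columns to zero. Otherwise set exactly one child to one, choosing $e'$ with probability $\lambda_{e'}/(1-\lambda_e)$.

The probabilities in Step 3 sum to one because the row has load one. The resulting vector satisfies all rows in $U$ and has mean $\lambda$. □

**Example 2.** Maximality cannot simply be dropped from (b). Let $n=k+1$ with $k\ge3$. A column with coefficient one in (1) contains at least two of any three rows of $S$. A violated $(k+1,k)$-inequality therefore yields a violated $(3,2)$-inequality, and one of these is found in time $O(m^3|P|)$.

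### 3.5. Chvátal-Gomory cuts

The cuts (2) may use arbitrarily many rows with arbitrarily small multipliers, so the counting argument above does not cover them. We construct a point $y^B$ that can be violated only by multipliers that put constant weight on every $B_j$, $j\in J$.

Let $(n,k)$ be maximal with $n>2k$. Then $n=qk+k-1\ge3k-1$. The *tests* of a box are the following packings.

- For every choice of $q$ disjoint index sets $I$ of size $k$, take the columns $G_I$.
- For every $j$, and every partition of the other $n-1$ indices into two sets $I',I''$ of size $k-1$ and $q-1$ sets $I$ of size $k$, take the columns $B_j\cup G_{I'}$, $(G_j\setminus B_j)\cup G_{I''}$ and $G_I$.

Let $L$ be the number of these choices, which depends only on $(n,k)$, and let $\tau^B$ be the average of the $L$ tests.

Let $\rho^B$ have one column for every choice of $k$ groups and one cell from each. The column is the union of the chosen cells and has value $q/\binom nk$, so the mass of $\rho^B$ is $2^kq$. Put
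$$y^B=(1-\theta_1-\theta)\tau^B+\theta_1\rho^B+\theta\pi^B,\qquad\theta_1=\frac1{2^{k+2}qL^2},\quad\theta=2^{-n}\theta_1. \tag{8}$$

Every selection has $F_S(\tau^B)=F_S(\rho^B)=q$, and $v=q$, so (4) holds. The last two terms of (8) have total mass at most $1/(2L^2)$. Every row is left uncovered by some test of the first kind. Hence all loads in $y^B$ are at most $1-1/(2L)$.

**Proposition 5.** *If the point (8) violates the cut (2), then $\lfloor u(R)\rfloor=q$, the left-hand side equals $q+\theta c$, and $u(B_j)>1/(2k)$ for all $j\in J$.*

*Proof.* Put $b=\lfloor u(R)\rfloor$ and $g(p)=\lfloor u(p)\rfloor$, and write $g(y)=\sum_pg(p)y_p$. The set function $g$ is monotone, is superadditive on disjoint sets, and satisfies $0\le g\le b$.

(i) *Every test has value $b$.* The load bound gives $b<g(y^B)<(1-\frac1{2L})(b+1)$, so $b<2L$. Every test has integer value at most $b$. If one had value at most $b-1$, then
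$$g(y^B)\le b-\frac1L+\frac b{2L^2}\le b,$$
a contradiction.

(ii) *We have $b=q$, and $g(G_I)=1$ whenever $|I|=k$.* Two index sets of size $k$ that differ by one exchange leave $n-k-1\ge(q-1)k$ indices unused. They can therefore be completed to tests of the first kind by the same columns. By (i), all $g(G_I)$ have a common value $\mu$, and $b=q\mu$.

Averaging $u(G_I)\ge\mu$ gives $n\mu/k\le u(R)<q\mu+1$. Thus $(k-1)\mu<k$, and $\mu\le1$. If $\mu=0$, then $b=0$ and $g$ vanishes, so there is no violation. Hence $\mu=1$.

(iii) *Every group has a distinguished cell.* By (i) and (ii), the tests of the second kind give
$$g(B_j\cup G_{I'})+g\big((G_j\setminus B_j)\cup G_{I''}\big)=1$$
for all disjoint sets $I',I''$ of size $k-1$ that avoid $j$. Since $n-1\ge3(k-1)$, any two sets of size $k-1$ that avoid $j$ are both disjoint from a third such set. So neither term depends on its index set. Let $W_j$ be the cell whose term is one. The other cell of group $j$, together with any $k-1$ other groups, has coefficient zero.

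(iv) *Every union of $k$ of the cells $W_j$ has coefficient one.* By (iii) and monotonicity, a column of $\rho^B$ has coefficient zero unless all its cells are distinguished. In that case its coefficient is at most one by (ii). If one such coefficient were zero, then $g(\rho^B)\le q-2^{-n}q$. Since $g(\tau^B)=q$ and $g(\pi^B)\le2q$, we would get
$$g(y^B)\le q-\theta_12^{-n}q+\theta q=q,$$
a contradiction. In particular, $g(\rho^B)=q$.

(v) *We have $W_j=B_j$ for $j\in J$.* Let $p$ be a union of cells, exactly $t$ of which are distinguished. By (iv),
$$g(p)\ge\lfloor t/k\rfloor,\qquad g(R\setminus p)\ge\lfloor(n-t)/k\rfloor .$$
The left sides sum to at most $q$, and the right sides sum to $q$ by (3). Hence $g(p)=\lfloor t/k\rfloor$.

The computation in Proposition 4 now gives $g(\pi^B)=q+c$ if $W_j=B_j$ for all $j\in J$, and $g(\pi^B)=q$ otherwise. The cut is violated, so the first case holds, and $g(y^B)=q+\theta c$.

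(vi) *The weight bound.* Let $z=u(W_j)$. By (iv), any $k-1$ other distinguished cells have total weight at least $1-z$. Averaging gives
$$z+\frac{n-1}{k-1}(1-z)\le u(R)<q+1=\frac{n+1}k .$$
Therefore $z>\dfrac{n+1-2k}{k(n-k)}\ge\dfrac1{2k}$, where the last step uses $n\ge3k-1$. □

*Proof of Proposition 2(c).* Use (8), take $\eta=\frac12(2kn)^{-d}$, and suppose $\max\varphi\le\eta\beta$. Fix $u\ge0$. If no $y^B$ violates its cut, neither does $\lambda$.

Otherwise, Proposition 5 shows that the right-hand side is $q$, so $u(R)<q+1\le n$. Any tuple of rows from $G_1\times\dots\times G_d$ belongs to $B_1\times\dots\times B_d$ for a fraction at most $\eta\beta$ of the boxes. Expanding the product gives
$$\mathbb E_B\prod_{j\le d}u(B_j)\le\eta\beta\prod_{j\le d}u(G_j)\le\eta\beta n^d .$$
By Proposition 5 and Markov's inequality, $y^B$ violates the cut for a fraction at most $(2kn)^d\eta\beta=\beta/2$ of the boxes, each time by $\theta c$. The left-hand side at $\bar y$ is thus at most $q+\theta c\beta/2=(1+\gamma)q$. So $\lambda$ satisfies the cut. This completes the proof of Proposition 2. □

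### 3.6. Exceptional pairs and parameterized hardness

The Max-3-SAT hypothesis (see Lincoln et al. 2018) states that, for every $\varepsilon>0$, the maximum number of simultaneously satisfiable clauses of a 3-CNF formula with $N$ variables cannot be computed in time $O(2^{(1-\varepsilon)N})$. Under this stronger assumption the exceptional pairs also have exponent $n$.

**Proposition 6.** *Consider the problem of deciding whether a given $\lambda\in Q$ violates an $(n,k)$-inequality.*

*(i) Under the Max-3-SAT hypothesis, for no admissible pair and no $\varepsilon>0$ is there an $O(m^{n-\varepsilon})$ algorithm, even for polylogarithmically many columns.*

*(ii) For every fixed $k\ge2$, the problem is $W[1]$-hard with parameter $n$.*

*Proof.* Given $D$ boxes and an integer $h\ge1$, use (6) and put $\lambda=\bar y/(1+\gamma)$ with $\gamma=\theta c(h-1)/(qD)$. By (4) and (7), some $(n,k)$-inequality is violated if and only if some selection lies in at least $h$ boxes. This does not require the boxes to have the same index set $J$.

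(i) We may assume $\varepsilon<1$. Split the variables into $n$ nearly equal blocks, and let $G_j$ be the assignments to block $j$. For each clause and each satisfying assignment of its variables, form the box of selections that extend this assignment. It restricts at most $3\le d$ groups. A selection lies in as many boxes as it satisfies clauses. There are $O(N^3)$ boxes and $\Theta(2^{N/n})$ rows, so trying all $h$ would solve Max-3-SAT in time $2^{(1-\varepsilon/n)N}N^{O(1)}$.

(ii) To decide whether a graph has a clique of size $t\ge2$, take the least $n>\max(t,k)$ with $n\equiv1\pmod{2k}$. Let each group be a copy of the vertex set. For $i<j\le t$ and each ordered pair of adjacent vertices, form the box that fixes groups $i$ and $j$ to these vertices. A selection lies in $\binom t2$ boxes exactly when its first $t$ vertices form a clique. The number of columns per box depends only on $n$. □

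## 4. Separation with an Unrestricted Number of Rows

When only $k$ is fixed, enumeration examines $2^m$ sets. We show that the base $2$ is optimal under SETH. For $k=2$, the closest results are the $\mathcal{NP}$-hardness theorems for $\{0,\frac12\}$-cuts cited in Section 1, and the SETH bound for decoding linear codes of Stephens-Davidowitz and Vaikuntanathan (2019). The reduction below gives a feasible packing solution for every $k$, with only $3k$ more rows than the formula has variables.

**Proposition 7.** *Fix $k\ge2$. Deciding whether a given $\lambda\in Q$ violates an $(n,k)$-inequality for some $n$ is strongly $\mathcal{NP}$-complete. Under SETH, for no $\varepsilon>0$ can it be decided in time $2^{(1-\varepsilon)m}$ times a polynomial in the input size. Both statements also hold when $n$ is prescribed in the input.*

*Proof.* Membership in $\mathcal{NP}$ is clear. Take a $w$-CNF formula with $N$ variables, where $w$ is fixed. Write
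$$1-2\cdot(\text{number of unsatisfied clauses})$$
as a multilinear polynomial, and let $M\ge1$ be the sum of the absolute values of its coefficients. Introduce variables $z_0,z_1$. Multiply every monomial of odd degree by $z_0$, and add $M(z_0z_1-1)$.

The result is a polynomial $\Lambda=\sum_Th_T\prod_{i\in T}x_i$ with nonzero integer coefficients, in which every $|T|$ is even and at most $w+1$. At a binary point, $\Lambda>0$ exactly when $z_0=z_1=1$ and the formula is satisfied.

Let $V$ consist of these $N+2$ variables and $k-1$ dummy variables. Let $Z$ be a set of $2k-1$ further rows, and put $R=V\cup Z$. Then $m=N+3k$.

For a monomial $T$ put $Y=Z\cup T$, which has odd size. As in Definition 4, let $\pi^T$ have mass $2$, spread equally over the columns $p_0$ and $p_0\cup(V\setminus T)$, where $p_0\subseteq Y$ and $|p_0|\equiv e_T\pmod 2$. Every load is one. Choose $e_T$ so that
$$c_T=(-1)^{e_T}2^{1-|Y|}a_{|Y|}$$
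has the sign of $h_T$. This is possible by Proposition 1.

Let $S\subseteq R$ and $b=\lfloor|S|/k\rfloor$. If $Y\not\subseteq S$, the pairing in Proposition 4 applies, with a row of $Y\setminus S$ restoring the parity. By (3), it gives $F_S(\pi^T)\le b$, with equality if $|S|\equiv-1\pmod k$.

If $Y\subseteq S$ and $|S|\equiv-1\pmod k$, then (3) shows that $p_0\cup(V\setminus T)$ has coefficient $b-\lfloor|Y\setminus p_0|/k\rfloor$. The sets $p_0$ and $Y\setminus p_0$ have opposite parity, so $F_S(\pi^T)=b+c_T$.

Let $\sigma$ be the average of the packings $\{V,K\}$, where $K\subseteq Z$ and $|K|=k$. Put
$$\lambda=\frac12\sigma+\frac1{2\Omega}\sum_T\frac{h_T}{c_T}\pi^T,\qquad\Omega=\sum_T\frac{h_T}{c_T}.$$
This is a convex combination of points of $Q$. The $c_T$ take finitely many values, so all numerators and denominators are polynomially bounded. There are three cases.

1. If $Z\not\subseteq S$, neither $\sigma$ nor any $\pi^T$ violates the inequality of $S$.
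2. If $Z\subseteq S$ and $k\nmid|S\cap V|$, then $F_S(\sigma)=1+\lfloor|S\cap V|/k\rfloor=b-1$. Every $\pi^T$ has violation less than one, so $\lambda$ satisfies the inequality.
3. If $Z\subseteq S$ and $k\mid|S\cap V|$, then $|S|\equiv-1\pmod k$ and $F_S(\sigma)=b$. The violation is $\Lambda(x)/(2\Omega)$, where $x$ is the incidence vector of $S\cap V$.

The dummy variables allow any assignment to meet the divisibility condition. So a violated inequality exists exactly when the formula is satisfiable. Taking $w=3$ gives strong $\mathcal{NP}$-hardness, and taking $w$ large gives the SETH bound.

For prescribed $n$, the SETH bound follows by trying all $n$. For $\mathcal{NP}$-hardness, first add to the formula a complementary variable for each variable. All satisfying assignments then have the same number of ones, so a suitable $n$ is known in advance. □

## 5. Separation with a Minimum Violation

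The constant $\delta$ in Proposition 2 depends on $\varepsilon$. We now show that this is unavoidable when $d=n$. The algorithm adapts the coordinate sampling of Indyk and Motwani (1998). Chen (2018) proved a similar tradeoff for additive approximation of inner products. We count arithmetic operations and biased coin tosses at unit cost.

Fix an admissible pair, and put $r=n-qk$ and $\Gamma=1+2(r-1)/k$. Let $P_i$ be the set of columns containing row $i$, and write $\lambda(K)=\sum_{p\in K}\lambda_p$. For a set $T$ of $n-1$ rows define
$$K_T=\{p:|T\cap p|\equiv-1\!\!\pmod k\},\qquad D_T=\lambda(K_T)+1+2F_T(\lambda)-2q .$$
Since $kF_T(\lambda)+(k-1)\lambda(K_T)\le n-1$, we have $D_T\le\Gamma$. With $t=(\ln m)/\Gamma$, one round is as follows. All random choices are independent.

1. Mark each column $p$ with probability $1-\exp(-t\lambda_p)$.
2. Keep each row $i$ with probability $\exp(-t(1-\lambda(P_i)))$. Store the kept rows in a trie, keyed by the marked columns of $P_i$.
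3. Keep each set $T$ of $n-1$ rows with probability $\exp(-t(\Gamma-D_T))$.
4. For each kept $T$, look up the kept rows $i\notin T$ for which $P_i$ and $K_T$ contain the same marked columns. Evaluate (1) for each such $T\cup\{i\}$, and stop if it is violated.

**Proposition 8.** *Let $\lambda\in Q$ and $0<\delta\le r/k$. Running $\lceil2m^{1-2\delta/\Gamma}\rceil$ rounds takes expected time $O(|P|\,m^{n-2\delta/\Gamma})$. If some $(n,k)$-inequality has violation at least $\delta$, a violated one is found with probability at least $1-\exp(-2)$.*

*Proof.* The violation of $T\cup\{i\}$ is $\nu=F_T(\lambda)+\lambda(K_T\cap P_i)-q$. Hence
$$\lambda(K_T\triangle P_i)+\big(1-\lambda(P_i)\big)+(\Gamma-D_T)=\Gamma-2\nu .$$
The pair $(T,i)$ thus qualifies for evaluation in a round with probability
$$\exp(-t(\Gamma-2\nu))=m^{-1+2\nu/\Gamma}.$$
For $\nu\ge\delta$ this gives the success probability. For $\nu\le0$ it is at most $1/m$, so a round has at most $m^{n-1}$ unsuccessful evaluations in expectation. The expected cost of a round is therefore $O(|P|m^{n-1})$. Finally $2\delta\le\Gamma$, so the number of rounds is $O(m^{1-2\delta/\Gamma})$. □

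**Example 3.** For $(n,k)=(3,2)$ we have $\Gamma=1$, and the time is $O(|P|m^{3-2\delta})$. A minimum violation of $0.1$ gives $O(|P|m^{2.8})$. Under SETH, Proposition 2 shows that the best possible exponent tends to $3$ as $\delta$ tends to zero.

## 6. Concluding Remarks

Under SETH, enumeration has the optimal exponent for exact separation for every admissible pair that is not exceptional. Under the Max-3-SAT hypothesis this holds for all admissible pairs. For maximal pairs, admitting other cuts on a bounded number of rows does not circumvent the SETH bound. When also $n>2k$, neither does admitting all Chvátal-Gomory cuts.

Two cases remain open. We do not know whether Proposition 2(c) holds for $n=2k-1$, which includes $(3,2)$; steps (iii) and (vi) of Proposition 5 need the additional groups. We also do not know whether SETH alone gives the exponent $n$ for exceptional pairs.

The lower bounds concern general packing matrices, and the hard instances have few but long columns. They do not exclude faster separation for master problems with short routes or geometric structure.
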